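# Thermodynamics of stable marriages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the stable marriage model of $N$ men and $N$ women with uniformly random preferences at finite temperature. The energy of a perfect matching is its number of blocking pairs. When the inverse temperature $\beta$ is bounded and exceeds $\beta_c=(\log N)^2/N$ by at least a fixed factor greater than one, we obtain the partition sum of a typical instance up to a factor $1+o(1)$. As $\beta/\beta_c$ passes through $1$, the symmetry between men and women is broken. For $cN\le k=o(N^2/\log^2N)$ we determine the typical number of perfect matchings with exactly $k$ blocking pairs, to the same precision. At fixed temperature the overlap of two equilibrium matchings is asymptotically an explicit function of their imbalance between the sexes. It equals $\tanh(\beta/4)$ when the two imbalances agree.

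*Keywords:* stable marriage, blocking pairs, quenched disorder

## 1. Introduction

Whether a disordered system is a glass cannot be read off from its ground states alone. One also needs the number of states at each energy, the partition sum of a typical sample, and the overlap of two equilibrium configurations. These quantities are known exactly in only a few models.

In the stable marriage problem, a man and a woman *block* a matching if they prefer each other to their partners. Gale and Shapley [1] proved that a matching without blocking pairs, called *stable*, always exists. The number of blocking pairs is a standard measure of instability [2,3], and we take it as the energy. The stable matchings are then the ground states.

The ground states of the random model have been studied extensively. Starting from an integral of Knuth [4], Pittel showed that their average number is asymptotic to $e^{-1}N\log N$ [5], and that the total ranks of men and women lie near a hyperbola [6]. Lennon and Pittel [7] showed that the second moment is of order $(N\log N)^2$. The resemblance to spin glasses was pointed out in [8] and pursued by Dzierzawa and Oméro [9]; see [10] for a review. In [9] an acceptance threshold $\Delta$ was introduced, and a heuristic calculation gave

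$$\frac Ne\,(\log N-2\log\log N+2\log\Delta)\tag{1}$$

for the average number of stable matchings. This vanishes at $\Delta=\log N/\sqrt N$. Corresponding transitions for short preference lists were established in [11,12]. Nieuwenhuizen [13] used replicas at finite temperature, but with the total cost as the energy, so that stability plays no part. We know of no earlier solution of the model whose energy counts blocking pairs.

Here we show that temperature acts as an acceptance threshold, with $\Delta^2=1-e^{-\beta}$. Up to an explicit factor, expression (1) turns out to be the partition sum of a *typical* instance. Its zero marks a symmetry breaking transition. The main tool is an exact evaluation of an integral over two replicas.

Section 2 defines the model and states the results. Section 3 relates temperature to the threshold. Sections 4 and 5 treat one and two replicas. The partition sum, the density of states and the overlaps are obtained in Sections 6, 7 and 8, and Section 9 concludes. Three calculations are given in appendices.

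## 2. The stable marriage model at finite temperature

A marriage between man $i$ and woman $j$ costs him $x(i,j)$ and her $y(j,i)$. All costs are independent and uniform on $[0,1]$. In a matching $M$ we write $x_i,y_j$ for the costs actually paid, and $X=\sum x_i$, $Y=\sum y_j$. A pair $(i,j)\notin M$ blocks $M$ if $x(i,j)<x_i$ and $y(j,i)<y_j$. A single person prefers any partner to none.

Let $B(M)$ be the number of blocking pairs, and put

$$q=e^{-\beta},\qquad p=1-q,\qquad Z=\sum_{M\text{ perfect}}q^{B(M)}.$$

The Gibbs measure gives a perfect matching the probability $q^{B(M)}/Z$. We define the *imbalance* $\theta$ of a matching, and two scales, by

$$\theta=\frac12\log\frac YX,\qquad \beta_c=\frac{\log^2N}{N},\qquad L=\frac12\log\frac{Np}{\log^2N}.$$

Limits of random quantities are taken in probability as $N\to\infty$.

**Theorem 1.** *(a) Let $\beta=\beta_N$ be bounded, with $\liminf\beta/\beta_c>1$. Then*

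$$Z=(1+o(1))\,p^{-N}\,\frac Ne\,\log\frac{Np}{\log^2N}.$$

*The Gibbs distribution of $\theta/L$ converges to the uniform distribution on $[-1,1]$. A Gibbs sample satisfies $XY\sim N/p$ and $B\sim N/(e^\beta-1)$.*

*(b) If $\beta=\lambda\beta_c$ with fixed $0<\lambda\le1$, a Gibbs sample satisfies $Y/X\to1$.*

Thus for $\beta=\lambda\beta_c$ the ratio $Y/X$ is pinned at $1$ up to $\lambda=1$. For $\lambda>1$ its logarithm is asymptotically uniform on $[-\log\lambda,\log\lambda]$.

**Theorem 2.** *Let $k=k_N$ satisfy $k\ge cN$ for a fixed $c>0$, and $k=o(N^2/\log^2N)$. The number $S_k$ of perfect matchings with exactly $k$ blocking pairs satisfies*

$$S_k=(1+o(1))\binom{N+k-1}{k}\,\frac Ne\,\log\frac{N^2}{k\log^2N}.$$

To describe overlaps we introduce

$$Q_p(\tau)=\frac{p}{\Big(\cosh\frac\tau2+\sqrt{\cosh^2\frac\tau2-p}\Big)^{2}}\ \le\ p\,e^{-|\tau|}.\tag{2}$$

**Theorem 3.** *Fix $\beta\in(0,\infty]$ and $\epsilon\in[0,1)$ such that $\tilde p=(1-\epsilon)p<1$, and fix $\delta,K>0$. Form a second instance by redrawing the two costs of each pair with probability $\epsilon$, independently for different pairs. Let $M,M'$ be independent Gibbs samples of the two instances. With probability tending to one over the instances, the inequality*

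$$\Big|\frac{|M\cap M'|}{N}-Q_{\tilde p}\big(\theta(M)-\theta(M')\big)\Big|\le\delta\tag{3}$$

*fails with Gibbs probability at most $N^{-K}$. For $\beta=\infty$, with probability tending to one, it holds for every pair of stable matchings of the two instances.*

Below, $c$ and $C$ denote positive constants that depend only on fixed parameters. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$.

## 3. Temperature as an acceptance threshold

Fix an arbitrary instance. We *dilute* it by retaining each pair independently with probability $p$ and declaring the other pairs unacceptable. A matching $M$, perfect or not, is a stable matching of the diluted instance exactly when all its couples are retained and all its blocking pairs are deleted. Hence

$$\Pr(M\text{ is stable after dilution})=p^{|M|}q^{B(M)}.\tag{4}$$

In particular, $p^NZ$ is the average number of perfect stable matchings after dilution. This device is similar in spirit to the Fortuin–Kasteleyn representation [14]. For a random instance, the diluted preference lists have the same distribution as in the model of [9], where a pair is acceptable if both costs are below $\Delta=\sqrt p$.

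**Lemma 1.** *Suppose that with probability at least $1/2$ the diluted instance has a stable matching with at most $\ell$ single men. Then $p^NZ\ge\frac12\,(p/(N+1))^{\ell}$.*

*Proof.* The sum of (4) over $|M|\ge N-\ell$ is at least $1/2$. Complete each such $M$ to a perfect matching. This creates no blocking pair, and each perfect matching is obtained at most $(N+1)^\ell$ times. ∎

Every diluted instance has a stable matching [1,15], and no retained pair joins two of its singles. Put

$$\ell_0=\lceil3\beta^{-1}\log N\rceil.\tag{5}$$

The probability of having $\ell_0$ or more single men is at most $N^{2\ell_0}q^{\ell_0^2}\le N^{-\ell_0}$. At fixed $\beta$, Lemma 1 therefore gives $\log Z\ge-N\log p-O(\log^2N)$ for *every* system of preferences. Theorem 1 shows that random preferences attain this bound to leading order.

## 4. The average partition sum

A *configuration* $\omega=(M,x,y)$ is a perfect matching together with the costs paid in it. For $e=(i,j)$ put $a_e=px_iy_j$. Averaging $p^Nq^{B(M)}$ over the costs of the other pairs gives the measure

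$$\mathsf P(d\omega)=p^N\prod_{e\notin M}(1-a_e)\,dx\,dy,\qquad x,y\in[0,1]^N.$$

Its total mass is $\mathbb E\,p^NZ$. Under this weighting, and given $\omega$, the pairs $e\notin M$ block independently with probabilities

$$qx_iy_j/(1-a_e).\tag{6}$$

Following the approach of [5,9], we compare $\mathsf P$ with the measure $\nu(d\omega)=p^Ne^{-pXY}dx\,dy$ on all positive costs. Write $D=d\mathsf P/d\nu$ and introduce

$$t=\log\big(Y\sqrt{p/N}\big),\qquad \Gamma=pXY,\qquad \tilde x=Nx/X,\qquad \tilde y=Ny/Y.$$

Since

$$N!\,p^N\frac{(XY)^{N-1}}{(N-1)!^2}\,e^{-pXY}dX\,dY=N\,dt\;\frac{\Gamma^{N-1}e^{-\Gamma}}{(N-1)!}\,d\Gamma,$$

the measure $\nu$ is the product of $N\,dt$ and a probability measure $\pi$. Under $\pi$ the matching $M$ is uniform, $\Gamma$ is a gamma variable of shape $N$, and each of $\tilde x,\tilde y$ is a vector of independent exponential variables divided by their sample mean. These four objects are independent.

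We call a configuration *regular* if the following conditions hold.

- All costs are at most $1$, and $|t|\le L+1$.
- The numbers $\Gamma/N$, $\frac1{2N}\sum\tilde x_i^2$, $\frac1{2N}\sum\tilde y_j^2$ and $\frac1N\sum_{(i,j)\in M}\tilde x_i\tilde y_j$ are within $N^{-1/4}$ of $1$.
- In each of $\tilde x,\tilde y$ the entries are at most $\log^2N$ and have mean fourth power at most $25$. For every $z>0$, the fraction of entries not exceeding $z$ is at most $z+N^{-1/4}$.

The next lemma is proved in Appendix A.

**Lemma 2.** *Let $0<p\le1$ and let $N$ be large.*

*(i) For $z>0$ we have $\mathsf P(pY\le z)\le CN^2z\exp(-(N-2)e^{-z})$, and likewise for $X$.*

*(ii) If the event $A$ depends only on $(M,\Gamma,\tilde x,\tilde y)$, then $\mathsf P(A)\le CN\log N\sqrt{\pi(A)}+e^{-cN}$.*

*(iii) Suppose $\liminf L>0$. The irregular configurations have negligible $\mathsf P$-mass, and $D=e^{-1}+O(N^{-1/4})$ on the regular ones. Uniformly over intervals $I$,*

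$$\mathsf P(t\in I)=\frac Ne\big(|I\cap[-L,L]|+o(1)\big).$$

By (4), the choice $I=\mathbb R$ confirms (1) as the average number of perfect stable matchings, with an error $o(N)$.

## 5. Two replicas

In this section $q$ is bounded away from zero and $\liminf L>0$. Primes refer to a second configuration. We write

$$\hat x_i=\min(x_i,x_i'),\quad \hat y_j=\min(y_j,y_j'),\quad \hat a_e=p^2\hat x_i\hat y_j,\quad \tau=t-t',\quad \eta=e^{-|\tau|/8},$$

and $\hat X=\sum\hat x_i$, $\hat Y=\sum\hat y_j$.

### The reference measure

Consider two perfect matchings $M,M'$ and a set $R\subseteq M\cap M'$ of $r$ *tied* couples. A tied person has one cost variable, common to both matchings. Everybody else has two.

An untied person has sign $+$ if the cost in $M$ is the smaller one, and sign $-$ otherwise. Let $m_\pm$ count the men and $n_\pm$ the women of each sign. Let $b$ be the number of $(+,+)$ couples in $M$ plus the number of $(-,-)$ couples in $M'$. We define $\nu_2$ by summing over $(M,M',R)$ and integrating over all positive costs with density

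$$p^{2N}q^{b}\exp\big(-pXY-pX'Y'+p^2\hat X\hat Y\big).\tag{7}$$

This measure is calculated in Appendix B, with the following result.

**Lemma 3.** *Restrict $\nu_2$ to $|t|,|t'|\le L+C$.*

*(i) Up to a signed measure of negligible total variation, the marginal of $(t,t')$ is*

$$(1+o(1))\,\frac{N^2\,dt\,dt'}{1-Q_p(\tau)^2},$$

*where the $o(1)$ is uniform.*

*(ii) For fixed $\delta>0$, the mass of $\{|r/N-Q_p(\tau)|>\delta\}$ is negligible.*

*(iii) Put $s=p(Y+Y'-p\hat Y)$. Given $M,M',R$, all signs and the women's costs, the variables*

$$\Gamma_0=s\hat X,\qquad \Gamma_+=pY'(X'-\hat X),\qquad \Gamma_-=pY(X-\hat X)$$

*are independent gamma variables of shapes $N,m_+,m_-$.*

We need three estimates for two regular configurations. They hold for all $p\le1$. By symmetry let $\tau\ge0$. Then

$$r+n_+\le4e^{-\tau/4}N,\qquad r+m_-\le4e^{-\tau/4}N,\tag{8}$$

$$\sum_e\hat a_e(a_e+a_e')\le Cpe^{-\tau},\tag{9}$$

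$$\sum_{e\in F}(a_e+a_e')\le C\sqrt{|F|/N}\quad\text{for every matching }F.\tag{10}$$

For (8), note that $y_j\le y_j'$ forces $\tilde y_j\le e^{-\tau/2}$ or $\tilde y_j'\ge e^{\tau/2}$. Likewise, $x_i'\le x_i$ forces $\tilde x_i'\le e^{-\tau/2}$ or $\tilde x_i\ge e^{\tau/2}/2$. Now use regularity, Markov's inequality and $e^\tau\le N$.

For (9), apply Cauchy–Schwarz with the Euclidean norms $\|a\|,\|a'\|\le C$ and $\|\hat a\|\le p^2\|x\|\,\|y'\|\le Cpe^{-\tau}$. Estimate (10) is Hölder's inequality with the fourth moment bounds.

We must also control untied couples that belong to both matchings. Given $R$, the costs and $M$, the matching $M'\setminus R$ is a random bijection between $n=N-r$ men and women. Exchanging two partners changes its weight by at most a factor $q^{-2}$. Hence it contains $j$ prescribed couples with probability at most

$$\frac{q^{-2j}}{n(n-1)\cdots(n-j+1)}.\tag{11}$$

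Let $d$ count the untied couples in $M\cap M'$ whose members have equal signs. At most $\min(n,n_++m_-)$ couples of $M$ are candidates. Expanding $q^{-d}=(1+p/q)^d$ and using (11), we find that whenever (8) holds,

$$\mathbb E_{\nu_2}\big[q^{-d}\mid R,\text{costs}\big]\le e^{Cp\eta}.\tag{12}$$

### Comparison with the true second moment

The true weight of two replicas differs from (7) by factors of order one that couple the replicas. We cancel these factors by adding noise.

Let $\mathcal A$ be a set of regular configurations, and put

$$W(z)=p^N\sum_{M}\mathbf 1_{\mathcal A}(\omega)\,(qz)^{B(M)},$$

where $\omega$ carries the actual costs of $M$. Let $\chi_e$ indicate that the pair $e$ blocks $\omega$. With independent fair signs $\varepsilon_e$, define

$$\widehat W(z)=p^N\sum_M\sum_{F\subseteq M}\ \prod_{e\in F}\varepsilon_e\int\mathbf 1_{\mathcal A}(\omega)\prod_{e\notin M}\big[(qz)^{\chi_e}-\varepsilon_ea_e\big].$$

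Here $\omega$ carries the actual costs on $M\setminus F$, while its costs on $F$ are integrated over $[0,1]^{2|F|}$. The average of $\widehat W$ over the signs is $W$. Independence of the pairs gives

$$\mathbb E\,\widehat W(z)\widehat W(z')=p^{2N}\sum_{M,M',R}\int_{\mathcal A\times\mathcal A}\prod_eH_e(z,z'),\tag{13}$$

where

$$H_e=\begin{cases}\mathbb E\big[(qz)^{\chi_e}(qz')^{\chi'_e}\big]+a_ea_e',& e\notin M\cup M',\\ (qz')^{\chi_e'}-a_e',& e\in M\setminus M',\\ (qz)^{\chi_e}-a_e,& e\in M'\setminus M,\\ 1,& e\in M\cap M'.\end{cases}$$

In the second line the two terms come from $e\notin F$ and $e\in F$, and $\chi'_e=1$ exactly for a $(+,+)$ couple. The third line is analogous. In the last line the couple is tied if it lies in neither $F$ nor $F'$, and untied if it lies in both. The mixed terms vanish.

By Jensen's inequality, $\mathbb EW(1)^2$ is at most the value of (13) at $z=z'=1$. Likewise, the second moment of the coefficient $[z^k]W$ is at most the coefficient of $z^kz'^k$ in (13).

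At $z=z'=1$ the first line equals $(1-a_e)(1-a'_e)+\hat a_e$. The second lies between $0$ and $q^{\chi'_e}(1-a'_e)$, because $a'_e=o(1)$, and similarly for the third. Multiplying these bounds and using (9), we obtain

$$\mathbb EW(1)^2\le\int_{\mathcal A\times\mathcal A}DD'\,e^{Cp\eta}\,q^{-d}\,d\nu_2.\tag{14}$$

## 6. The partition sum of a typical instance

**Proof of Theorem 1(a).** Fix $-1\le\alpha<\alpha'\le1$, and let $\mathcal A$ consist of the regular configurations with $t\in I=[\alpha L,\alpha'L]$. Lemma 2 gives $\mathbb EW(1)\sim N|I|/e$. From (14), (12), Lemma 3(i) and (2),

$$\mathbb EW(1)^2\le(1+o(1))\frac{N^2}{e^2}\iint_{I^2}(1+Cp\eta)\,dt\,dt'\le\Big(1+o(1)+\frac{Cp}L\Big)\big(\mathbb EW(1)\big)^2.$$

Now $p/L\to0$, since either $p\le N^{-1/2}$ or $L\ge\frac15\log N$. Chebyshev's inequality gives $W(1)\sim N|I|/e$.

By Lemma 2 and Markov's inequality, the irregular matchings and those with $|t|>L$ contribute $o(NL)$ to $p^NZ$. On regular configurations $\theta=t+o(1)$ and $pXY\sim N$. This proves all assertions except the one about $B$.

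Given a regular configuration, (6) makes $B$ a sum of independent indicators with mean $(1+o(1))Nq/p$. A fixed relative deviation from this mean therefore has expected weight $o(NL)$, and its Gibbs probability tends to zero. ∎

**Proof of Theorem 1(b).** Here $\sqrt{Np}=\sqrt\lambda\log N+o(1)$, and the number $\ell_0$ in (5) is $o(N)$. Fix $0<\delta<1/3$ and put $\ell_1=\lceil N^{1-(1-2\delta)\sqrt\lambda}\rceil$.

We count the stable matchings of the diluted instance with $\ell$ single men, for $\ell_1\le\ell\le\ell_0$. Given the costs of the couples, the probability that no single blocks with a married person is at most $e^{-\ell p(X+Y)}$.

Apply Lemma 2(ii) to the $N-\ell$ couples. Outside a set of mass $e^{-cN}$ we have $pXY\ge(1-\delta)^2N$, and hence $p(X+Y)\ge2(1-\delta)\sqrt{Np}$. The expected number of these matchings is thus at most

$$\sum_{\ell=\ell_1}^{\ell_0}\binom N\ell^2\Big(N^2e^{-2\ell(1-\delta)\sqrt{Np}}+e^{-cN}\Big)=o(1).$$

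With probability tending to one, Lemma 1 therefore applies with $\ell=\ell_1$, and

$$p^NZ\ge\exp(-3\ell_1\log N).$$

On the other hand, Lemma 2(i) bounds the expected weight of the matchings with $\min(pX,pY)\le(1-3\delta)\sqrt{Np}$ by

$$\exp\big(-N^{1-(1-3\delta)\sqrt\lambda-o(1)}\big).$$

By Lemma 2(ii), those with $pXY\ge(1+\delta)N$ have expected weight at most $e^{-cN}$. Both bounds are of smaller order than our lower bound on $p^NZ$. All remaining matchings have $Y/X=1+O(\delta)$ as $\delta\to0$. ∎

**Corollary.** *Under the hypothesis of Theorem 1(a), and for each fixed $K$, there is an algorithm which, on all but a vanishing fraction of instances, samples the Gibbs measure to within total variation $N^{-K}$ in expected polynomial time.*

*Proof.* Put $J=N^{K+4}$. Dilute the instance and list its perfect stable matchings, stopping if their number $S$ exceeds $J$. This takes polynomial time [15]. If $S\le J$, output a uniformly chosen one with probability $S/J$. Repeat until there is an output.

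By (4), the output law is the Gibbs measure after removal of weight $\mathbb E[S;S>J\mid\text{instance}]$ from the total $p^NZ$. A perfect stable matching of the threshold model is also stable without the threshold, so $\mathbb ES^2=O(N^2\log^2N)$ by [7]. With probability tending to one, the removed weight is therefore at most $N^{-K}$ and $p^NZ\ge2$. Each round then succeeds with probability at least $1/J$. ∎

## 7. The number of matchings with $k$ blocking pairs

**Proof of Theorem 2.** Choose $p=N/(N+k)$. Then $q\ge c$, $L\to\infty$, $qN/p=k$ and $p^{-2}=o(k)$. Put

$$\gamma^2=k+q^2N/p^2=qN/p^2.$$

Stirling's formula gives $p^Nq^k\binom{N+k-1}k\sim1/(\sqrt{2\pi}\gamma)$.

Let $\mathcal A$ be the set of all regular configurations, and let $W_k=[z^k]W$. The nonnegative difference $p^Nq^kS_k-W_k$ has negligible mean. It is therefore enough to prove

$$\mathbb EW_k\ge(1-o(1))\frac{2NL}{e\sqrt{2\pi}\,\gamma},\qquad \mathbb EW_k^2\le(1+o(1))\frac{(2NL)^2}{2\pi e^2\gamma^2}.\tag{15}$$

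We write $\varphi_\Sigma$ for the centred normal density with covariance $\Sigma$. In dimension $j=1,2$ we put $\psi(w)=k^{-j/2}e^{-|w|/\sqrt k}$. We use Appendix C and the uniform convergence of standardized gamma densities to the normal density.

*First moment.* Given a regular configuration, (6) shows that $B$ has mean $q\Gamma/p+O(1/p)$ and variance $(1+o(1))k$. Hence $B=k$ has probability

$$\varphi_k(w)+o(1)\psi(w),\qquad w=k-q\Gamma/p.$$

The average over $\Gamma$ is $(1+o(1))/(\sqrt{2\pi}\gamma)$, and the range $|\Gamma/N-1|>N^{-1/4}$ contributes negligibly. Suppose $\Gamma$ is outside that range and $|t|\le L-1$. Then all costs are below $1$ as soon as the entries of $\tilde x,\tilde y$ are at most $2\log N$. This event and the other regularity conditions have probability $1-o(1)$, independently of $\Gamma$. Integration against $DN\,dt$ gives the first bound in (15).

*Second moment.* We bound the coefficient of $z^kz'^k$ in (13), taking $\tau\ge0$.

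For $e\notin M\cup M'$, the ratio $H_e(z,z')/H_e(1,1)$ is the generating function of a random vector $\xi_e\in\{0,1\}^2$. Let $\xi$ be the sum of these vectors, taken independent.

Let $b_1$ couples of $M'\setminus M$ block $M$, and let $b_2$ couples of $M\setminus M'$ block $M'$. Extract the factor $qz$ or $qz'$ from the corresponding $H_e$. Relative to $\nu_2$, the integrand of (13) becomes

$$T\,z^{b_1}z'^{b_2}\,\Pi(z,z')\,\mathbb E\big[z^{\xi_1}z'^{\xi_2}\big].\tag{16}$$

Here $\Pi$ is the product of the factors $1-a_e/(qz)$ and $1-a'_e/(qz')$ over these blocking couples, and $T$ does not depend on $z,z'$. By (8)–(10),

$$0\le T\le DD'e^{C\eta}q^{-d},\qquad \Pi_0=1,\qquad\sum_{j\ne0}|\Pi_j|\,e^{|j|}\le C\eta,\tag{17}$$

where $\Pi_j$, $j\in\mathbb Z^2$, are the Laurent coefficients of $\Pi$.

By Lemma 3(iii) and (12), the region $\Gamma_0>(1+q/2)N$ contributes negligibly. Outside it, the inequality $s\ge(1+q)pY'$ gives

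$$\hat X\le(1-c)X',\qquad \hat X\hat Y\le(1-c)N/p.\tag{18}$$

Since $X'-\hat X\le\sqrt{m_+}\,\|x'\|$, we also have $m_+\ge cN$.

Up to the normalizing factor $1+O(a_e+a_e')$, the probabilities of $\xi_e=(1,0),(0,1),(1,1)$ are

$$q(x_iy_j-\hat x_i\hat y_j),\qquad q(x_i'y_j'-\hat x_i\hat y_j),\qquad q^2\hat x_i\hat y_j.$$

The sum of their squares over all $e$ is $O(p^{-2})=o(k)$. Together with (18) and (10), this verifies the hypotheses of Appendix C. The covariance of $\xi$ is $k(\mathrm{Id}+O(\eta)+o(1))$, because $\hat X\hat Y\le XY'\le Ce^{-\tau}N/p$. Its mean is $\mu+O(1/p)$, where

$$\mu=q\big(XY-p\hat X\hat Y,\ X'Y'-p\hat X\hat Y\big)=\frac qp\Big(\big(1-\tfrac{pY'}s\big)\Gamma_0+\Gamma_-,\ \big(1-\tfrac{pY}s\big)\Gamma_0+\Gamma_+\Big).$$

By (17), the required coefficient of (16) is therefore at most

$$(e^{-2}+o(1))\,e^{C\eta}q^{-d}\,\big[\varphi_{k\,\mathrm{Id}}(w)+(C\eta+o(1))\psi(w)\big],\qquad w=(k-b_1,k-b_2)-\mu.$$

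We now keep the restrictions (8), $m_+\ge cN$ and $|t|,|t'|\le L+1$, drop the others, and integrate over $\Gamma_0$ and $\Gamma_+$. The coefficient $1-pY'/s$ is at least $q/2$ and equals $1-O(\eta)$. Moreover $1-pY/s=O(\eta)$ and $m_+/N=1-O(\eta)$.

Thus the conditional density of $\mu$ is uniformly within $o(\gamma^{-2})$ of a normal density with covariance $q^2Np^{-2}\Sigma_1$, where $\Sigma_1\ge c\,\mathrm{Id}$ and $\Sigma_1=\mathrm{Id}+O(\eta)$. Whatever the values of $b_1,b_2$ and $\Gamma_-$, the average of the square bracket is at most

$$\frac{1+C\eta+o(1)}{2\pi\gamma^2}.$$

Finally, (12) and Lemma 3(i) give

$$\mathbb EW_k^2\le\frac{N^2}{2\pi e^2\gamma^2}\iint_{[-L-1,L+1]^2}(1+C\eta+o(1))\,dt\,dt'.$$

Since $L\to\infty$, this is the second bound in (15). ∎

## 8. Overlaps and perturbed preferences

**Proof of Theorem 3.** Put $\tilde q=1-\tilde p$. We average the weight $p^{2N}q^{B(M)+B'(M')}$ over the two instances, for regular configurations. The pairs contribute independently:

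- A pair outside $M\cup M'$ contributes at most $(1-a_e)(1-a_e')+(1-\epsilon)\hat a_e$.
- A couple of $M\setminus M'$ contributes at most $(1-\epsilon)q+\epsilon=\tilde q$ if its signs are $(+,+)$, and at most $1$ otherwise. The same holds for $M'\setminus M$ with signs $(-,-)$.
- A common couple is tied with weight $1-\epsilon$, or untied with weight $\epsilon\le\tilde q$.

By (9) and (10), the resulting density is at most

$$Cp^{2N}(1-\epsilon)^r\,\tilde q^{\,b}\exp\big(-pXY-pX'Y'+(1-\epsilon)p^2\hat X\hat Y\big).$$

Divide the $2N-r$ cost variables of the men by $1-\epsilon$. The last expression becomes $C$ times the density (7) with parameter $\tilde p$, and $\tau$ is unchanged.

Lemma 3(ii) now controls $r$. By (11), the conditional probability of $j$ or more untied common couples is at most $\tilde q^{-2j}/j!$, which is negligible for $j=\lceil\delta N/4\rceil$. Also $\theta(M)-\theta(M')=\tau+o(1)$. The regular pairs that violate (3) therefore have negligible expected weight. So do the irregular matchings of either instance, by Lemma 2.

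For finite $\beta$, Theorem 1 gives $p^NZ\ge1$ in both instances with probability tending to one, and Markov's inequality finishes the proof. For $\beta=\infty$ the weights count stable matchings and pairs of them, so with probability tending to one there is no exception. ∎

Two special cases deserve mention. For $\epsilon=0$,

$$Q_p(0)=\frac{1-\sqrt q}{1+\sqrt q}=\tanh\frac\beta4.$$

Two Gibbs samples have imbalances within $\delta$ of each other with probability at least $c\delta/\log N$, by Cauchy–Schwarz over intervals of length $\delta$. Theorem 3 therefore survives conditioning on this event. At equal imbalance the overlap takes a single value.

For $\beta=\infty$ and fixed $0<\epsilon<1$, the smallest fraction of couples in which a stable matching of one instance differs from a stable matching of the other tends to

$$1-Q_{1-\epsilon}(0)=\frac{2\sqrt\epsilon}{1+\sqrt\epsilon}.$$

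The lower bound holds because $Q$ is largest at $\tau=0$. For the upper bound, each instance has, with probability tending to one, a stable matching of total rank $(2+o(1))N^{3/2}$ [6]. Chernoff bounds convert ranks into costs and give $X+Y\sim2\sqrt N$. Since $XY\sim N$, this matching has $\theta=o(1)$.

## 9. Conclusions

At every fixed positive temperature, the random marriage model has $N^{-1}\log Z\to-\log(1-e^{-\beta})$. To leading order it therefore behaves like $N$ independent quantum oscillators, and its free energy has no singularity. The binomial coefficient in Theorem 2 counts the ways of distributing $k$ quanta among these oscillators.

The competing states are labelled by one number, the imbalance between men and women. Once it is fixed, the overlap has a single value, in contrast to a spin glass with broken replica symmetry. The imbalance itself ceases to be pinned at $\beta_c=(\log N)^2/N$, the temperature that corresponds to the critical acceptance threshold of [9].

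Theorems 1 and 2 do not cover $\beta\to\infty$ or $k=o(N)$. The reason is visible in Lemma 3: at zero temperature $Q_1(\tau)=e^{-|\tau|}$, and $1/(1-Q_1^2)$ is not integrable at $\tau=0$.

## Appendix A. Calculation of the average partition sum

We prove Lemma 2. For a man married to woman $j$, integration over his cost gives at most

$$\int_0^1p\,e^{-px(Y-y_j)}dx.$$

If $y_j\le Y/2$, this is at most $Y^{-1}(1-e^{-pY})e^{2y_j/Y}$. For the woman with the largest cost we use the bound $p\le N/Y$ instead. Thus

$$\mathbb E_\nu[D\mid M,y]\le e^2N(1-e^{-pY})^{N-1}.\tag{A1}$$

Integration against $N\,dY/Y$ gives (i). The statement for $X$ follows by symmetry.

For (ii), part (i) disposes of $pY\le1$. The range $1\le pY\le N$ has length $\log N$ in $t$. The event $\max y_j>Y/4$ has $\pi$-probability at most $N(3/4)^{N-1}$, so by (A1) it contributes at most $e^{-cN}$. On its complement we use the fact that, given $y$, the $x_i$ are independent exponentials of rate $pY$ under $\nu$. Since $D\le\exp(\sum_{e\in M}a_e)$,

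$$\mathbb E_\nu[D^2\mid M,y]\le\prod_j(1-2y_j/Y)^{-1}\le e^4.$$

Cauchy–Schwarz gives (ii).

For (iii), the regularity conditions on $(M,\Gamma,\tilde x,\tilde y)$ fail with negligible $\pi$-probability. To see this, truncate the underlying exponentials at $\frac12\log^2N$ and apply the inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz. By (ii) the failure also has negligible $\mathsf P$-mass. Next,

$$pY=e^{L+t}\log N,\qquad pX=(\Gamma/N)\,e^{L-t}\log N.$$

Hence (i) makes the region $|t|\ge L+\delta$ negligible for every fixed $\delta>0$.

On regular configurations $a_e\le2\log^4N/N$, so that

$$\log D=\sum_{e\in M}a_e-\frac12\sum_ea_e^2+O\Big(\frac{\log^4N}N\Big)=1-2+O(N^{-1/4}).$$

Finally,

$$y_j=\frac{\tilde y_j\,e^{t-L}}{\log N},\qquad x_i=\frac\Gamma N\,\frac{\tilde x_i\,e^{-t-L}}{\log N}.$$

For $|t|\le L-\delta$ all costs are at most $1$ with $\pi$-probability $1-O(N^{-c})$. Integrating against $N\,dt$ and then letting $\delta\to0$ completes the proof. ∎

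## Appendix B. Calculation of $\nu_2$

We prove Lemma 3. To keep track of the overlap, we insert a factor $w^r$ with $\frac12\le w\le2$.

*Integration over the men.* Fix the matchings, $R$, the signs and the women's costs. In (7), each $\hat x_i$ has exponential rate $s$. The difference $|x_i-x_i'|$ has rate $pY'$ for a man of sign $+$ and rate $pY$ for a man of sign $-$. This proves (iii). The integral over the men equals

$$s^{-N}\mu_+^{m_+}\mu_-^{m_-},\qquad \mu_+=\frac1{pY'},\quad\mu_-=\frac1{pY}.$$

*Summation over matchings and signs.* Give the women of sign $\pm$ formal weights $\rho_\pm$, and put

$$A=\begin{pmatrix}\mu_+&0\\0&\mu_-\end{pmatrix}\begin{pmatrix}q&1\\1&1\end{pmatrix}\begin{pmatrix}\rho_+&0\\0&\rho_-\end{pmatrix}\begin{pmatrix}1&1\\1&q\end{pmatrix}.$$

For each of the $N!$ choices of $M$, the matching $M'$ is a permutation of its couples. An untied cycle of length $j$ has weight $\operatorname{tr}A^j$, and a tied couple has weight $w$. By the exponential formula, the sum is

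$$N!^2\,[z^N]\,\frac{e^{wz}}{\det(\mathrm{Id}-zA)}.\tag{B1}$$

With $\alpha_+=q\mu_++\mu_-$, $\alpha_-=\mu_++q\mu_-$ and $\kappa=q(\mu_++\mu_-)^2$, we have

$$\det(\mathrm{Id}-zA)=(1-z\alpha_+\rho_+)(1-z\alpha_-\rho_-)-z^2\kappa\rho_+\rho_-.$$

*Integration over the women.* The variables $\hat y_j$ contribute $\hat Y^{N-1}d\hat Y/(N-1)!$. The quantity $U=Y'-\hat Y$ is a sum of $n_+$ free positive variables, and $V=Y-\hat Y$ is a sum of $n_-$ such variables. We must therefore replace $\rho_+^{n_+}\rho_-^{n_-}$ by the measure on $[0,\infty)^2$ with distribution function $U^{n_+}V^{n_-}/(n_+!\,n_-!)$. In this operation $\mu_\pm$ are held fixed.

Expand the reciprocal determinant in powers of $\kappa$. The replacement sends

$$\frac{(z\rho_+)^j}{(1-z\alpha_+\rho_+)^{j+1}}\quad\text{to}\quad\frac{(zU)^j}{j!}\,e^{z\alpha_+U},$$

and similarly for $V$. We also have $\sum_jx^{2j}/j!^2=\langle e^{2x\cos\phi}\rangle$, where the brackets average over an angle $\phi$. So (B1) becomes the distribution function

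$$N!\,\Big\langle\big(w+\alpha_+U+\alpha_-V+2\sqrt{\kappa UV}\cos\phi\big)^N\Big\rangle.$$

Introduce the dimensionless variables

$$u=\frac U{\hat Y},\quad v=\frac V{\hat Y},\quad f=1+v,\quad g=1+u,\quad h=\frac1f+\frac1g,\quad\sigma=f+g-p,$$

so that $e^\tau=f/g$, and put

$$\Lambda=pw+u\Big(\frac qg+\frac1f\Big)+v\Big(\frac1g+\frac qf\Big)+2h\sqrt{quv}\cos\phi.$$

We have $\Lambda>0$, since $\kappa\le\alpha_+\alpha_-$. For $u,v>0$ the marginal of $w^r\nu_2$ is exactly

$$N\,dt\,du\,dv\ \sigma^{-N}\Big\langle N(N-1)\Lambda^{N-2}\Lambda_u\Lambda_v+N\Lambda^{N-1}\Lambda_{uv}\Big\rangle.\tag{B2}$$

The derivatives are taken with $f,g,h$ held fixed. On the axis $u=0$ there is in addition the measure $N^2\sigma^{-N}\Lambda^{N-1}\Lambda_v\,dt\,dv$, and similarly on $v=0$. The origin carries $N(\Lambda/\sigma)^Ndt$.

Put $\zeta=\sqrt{uv}\,e^{i\phi}$. Using $u/g=1-1/g$ and $v/f=1-1/f$, we obtain

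$$\sigma-\Lambda=h\,\big|\zeta-\sqrt q\big|^2-p(w-1).\tag{B3}$$

This perfect square locates the global maximum of the integrand for every $\tau$.

*Away from the maximum.* Let $w=1$, $\tau\ge0$ and $\delta_N=(\log N)^{-1/4}$. Then $g\le1+|\zeta|$ and $e^\tau\le CN/\log^2N$, so

$$\frac h\sigma\ge\frac1{fg}\ge\frac{c\log^2N}{N(1+|\zeta|)^2}.\tag{B4}$$

If $|\zeta-\sqrt q|\ge\delta_N$, it follows that $(\Lambda/\sigma)^{N-2}\le\exp(-c\log^{3/2}N)$.

The integrand of (B2) is bounded in absolute value by $CN^3(\Lambda/\sigma)^{N-2}/\sqrt{uv}$. The part of this region with $u\le v\le N^3$ is therefore negligible. For $v>N^3$ we have $\Lambda\le Ce^\tau\le CN$ and $\sigma\ge v$, so $\Lambda/\sigma\le v^{-1/2}$, and this part is negligible too. The same bounds dispose of the axes, where $\zeta=0$.

*Near the maximum.* At $\zeta=\sqrt q$ we have $uv=q$, and direct substitution gives

$$\Lambda=\sigma=fg,\qquad\Lambda_u=f,\qquad\Lambda_v=g,\qquad h=1+\frac p{fg}.$$

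The equation $(f-1)(g-1)=q$ reads $fg-2\sqrt{fg}\cosh(\tau/2)+p=0$. As $fg\ge1$, it gives $p/(fg)=Q_p(\tau)$.

For fixed $\tau$, both $u$ and $v$ increase with $uv$. In the disc $|\zeta-\sqrt q|\le\delta_N$ each of them is therefore within a factor $1+O(\delta_N)$ of its central value. The same holds for $h,\sigma,\Lambda_u,\Lambda_v$ and for the Jacobian

$$\Big|\frac{\partial(\tau,uv)}{\partial(u,v)}\Big|=\frac ug+\frac vf=2-h.$$

The second term of (B2) is $O(1/N)$ times the first. Moreover $d(uv)\,d\phi/2\pi=d^2\zeta/\pi$, and

$$\frac{N-1}\pi\int_{|z|\le\delta_N}(1-a|z|^2)^{N-2}\,d^2z=\frac{1-(1-a\delta_N^2)^{N-1}}a.$$

Apply this with $a=(1+o(1))h/\sigma$, noting that $Na\delta_N^2\to\infty$ by (B4). The density of $(t,t')$ contributed by the disc is

$$(1+o(1))\,\frac{N^2\Lambda_u\Lambda_v}{\sigma h(2-h)}=(1+o(1))\,\frac{N^2}{1-Q_p(\tau)^2}.$$

This proves (i).

*The overlap.* We have just seen that $|\sqrt{uv}-\sqrt q|>\delta_N$ has negligible mass. On the complement, (B3) gives $0<\Lambda/\sigma\le1+(w-1)Q_p(\tau)+o(1)$ for every $\phi$. Integrating (B2) over this complement,

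$$\int w^{\,r-NQ_p(\tau)}\,d\nu_2\le\exp\big(N(w-1-\log w)+o(N)\big).$$

Take $w=e^{\pm\delta/2}$ with $\delta\le1$. Markov's inequality bounds the mass of each deviation in (ii) by $\exp(-\delta^2N/4+o(N))$. ∎

## Appendix C. A local limit estimate

Let $\xi$ be a sum of independent vectors $\xi_e\in\{0,1\}^j$, $j\le2$, with mean $\mu$ and covariance $\Sigma$. Suppose that $|\mu|\le Ck$, and that for each coordinate unit vector $\mathbf e$,

$$\sum_e\Pr(\xi_e=0)\Pr(\xi_e=\mathbf e)\ge ck.$$

Then, uniformly in $l\in\mathbb Z^j$ as $k\to\infty$,

$$\Pr(\xi=l)=\varphi_\Sigma(l-\mu)+o(1)\,\psi(l-\mu).\tag{C1}$$

Indeed, the hypotheses bound the modulus of the characteristic function by $e^{-ck|\vartheta|^2}$ on $[-\pi,\pi]^j$, and they place the eigenvalues of $\Sigma$ in $[ck,Ck]$. The central limit theorem and Fourier inversion give an error $o(k^{-j/2})$.

Next tilt the distribution by $e^{\vartheta\cdot\xi}$, where $\vartheta$ has length $2/\sqrt k$ and the direction of $l-\mu$. The hypotheses persist, and $\mathbb Ee^{\vartheta\cdot(\xi-\mu)}\le C$. Hence

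$$\Pr(\xi=l)\le Ck^{-j/2}e^{-2|l-\mu|/\sqrt k}.$$

The normal density obeys the same bound. The geometric mean of the two error estimates gives (C1).

Section 7 also uses the inequality

$$|\varphi_\Sigma(w+w')-\varphi_{k\,\mathrm{Id}}(w)|\le C\big(\|\Sigma/k-\mathrm{Id}\|+|w'|/\sqrt k\big)\,\psi(w),\qquad |w'|\le\sqrt k,$$

which follows for such $\Sigma$ by differentiating the normal density.
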